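\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nul}{\mathbf{null}}
\newcommand{\spn}{\mathbf{span}}
\newcommand{\bal}{\operatorname{bal}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{Necessary and Sufficient Condition on Placing Prescribed Null
Directions for Bipartite Consensus of Matrix-weighted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
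On a weakly connected matrix-weighted network, bipartite consensus depends on
how the null spaces of the semidefinite weights are arranged over the graph.
This paper determines when a good arrangement exists. The signed graph, the
nullity of each edge, the bipartition and the consensus subspace are
prescribed. The null directions not forced by this target must be drawn
individually from a given finite stock, which may contain arbitrary repetitions
and dependencies. Under an assumption on the target that is itself necessary,
we prove that the stock can be placed if and only if every subspace omits at
least a certain number of stock vectors, given by an explicit count on the
graph. No spanning tree of definite edges, independence of paths or general
position is required. For rational data the condition is decidable in
polynomial time, and for each fixed state dimension a placement can be found in
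randomized polynomial time. The result also settles the placement of whole
weight matrices of nullity one for a prescribed bipartition. For nullity two
that problem is NP-complete when the dimension is part of the input. The main
tool is a Hall-type theorem for tensor products of real vectors, proved with
stable polynomials.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onsensus} protocols allow a group of agents to coordinate
through local exchanges \cite{olfati}. On a signed graph they can also split
the group into two camps with opposite values, a behavior known as bipartite
consensus \cite{altafini}. When the states are vectors, each link may be
weighted by a matrix \cite{trinh,pan}. The matrices that arise in bearing-based
localization \cite{zhao} and in arrays of oscillators \cite{tuna} are often
only semidefinite, so that each link is blind to some directions.
Connectivity of the graph then no longer decides the outcome.

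Several conditions for bipartite consensus are available once the weights have
been fixed. An exact algebraic condition on the Laplacian null space is given in
\cite{su}. A unique nontrivial balancing set is necessary, and it is sufficient
when the definite edges contain a spanning tree \cite{wang22}. For weakly
connected networks, which have no such tree, Wang, Shao, Tan and Li
\cite{source} give sufficient conditions. These require the semidefinite paths
between the definite parts of the network to be node-independent, with linearly
independent null spaces along each path. For unsigned networks, path-based tests
have since been refined in \cite{warshall,subspace}.

The stated aim of \cite{source} is to guide the design of weights and
topologies, and that work points out that path conditions can quickly use up
the available choices of semidefinite weights. This raises a question that
tests for fixed weights do not answer. \emph{Given a topology and a limited
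stock of null directions, exactly when is the stock good enough?} If the
directions may be chosen freely, the question belongs to generic rigidity
theory, where such problems are solved by packing trees and their signed
analogues \cite{tay,whiteley,tanigawa}. If the directions are dictated by the
sensors at hand, they may be repeated or dependent, and genericity is not
available. Even a stock in general position can succeed in one arrangement and
fail in another.

This paper answers the question for every connected signed graph, every
profile of nullities and every stock, with the bipartition and the consensus
subspace prescribed and the directions placed individually
(Theorem~\ref{thm:main}). The topology and the stock separate. The topology
produces a table of integers $\delta(k,q)$. The stock is good enough if and only
if at least $\delta(k,q)$ of its vectors lie outside each $k$-dimensional
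subspace that meets the consensus subspace in dimension $q$. One consequence is
that, if any weights of the prescribed nullities achieve the target, then every
stock in general position can be arranged to achieve it. We also treat whole
matrices of nullity one, rank-one sensing channels on balanced graphs, and the
complexity of the problem.

The proof rests on Theorem~\ref{thm:hall}, which decides when two lists of real
vectors can be matched so that their tensor products are independent modulo a
product subspace. It contains the Gale--Ryser theorem and the partition theorem
for real vectors \cite[Chs.~21, 42]{schrijver}, which correspond to both lists,
or one list, consisting of repeated basis vectors. The case without a quotient
is closely related to the theory of symmetrized tensors \cite{gamas,berget}. We
have not found it stated there, and unbalanced networks require the quotient.
The use of stable polynomials for Gale--Ryser problems is due to Gurvits
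\cite{gurvits}, and the description of their supports to Br\"and\'en
\cite{branden}; see also \cite{bh}. The additional steps here are a stable
determinant of Kronecker products and a degeneration that handles the quotient.

Section II formulates the problem. Section III contains the main results.
Section IV works out two examples, and Section V concludes.
Theorem~\ref{thm:hall} is proved in the Appendix.

\section{Preliminaries and Problem Formulation}

\subsection{Notations}

Vector spaces are real and finite-dimensional unless stated otherwise. For a
finite set $S$, $|S|$ is its cardinality, and $n(S)=\sum_{e\in S}n_e$ for
numbers $n_e$. For a positive or negative semidefinite matrix $A$, $|A|$ is
the positive semidefinite one of $\pm A$. The symbol $[\,\cdot\,]$ equals $1$ if
the enclosed statement holds and $0$ otherwise. Lists of vectors may have
repeated members, and a list with a repetition is dependent.

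\subsection{Graph Theory}

\noindent(\textbf{Graph}) Throughout, $\Sigma=(\V,\E,s)$ is a connected simple
graph on $N\ge2$ agents with signs $s_e=\pm1$. A cycle is negative if the
product of its signs is $-1$. A graph without negative cycles is balanced. For
$X\subseteq\E$, let $\comp(X)$ and $\bal(X)$ be the numbers of components and of
balanced components of $(\V,X)$, isolated agents included.

\noindent(\textbf{Incidence matrix. Frame}) Orient the edges arbitrarily and
define $H:\R^{\V}\to\R^{\E}$ by $(Hy)_e=y_\tau-s_ey_{\tau'}$ for
$e=(\tau,\tau')$. The rows indexed by $X$ have rank $N-\bal(X)$
\cite{zaslavsky}. A frame is an edge set indexing a row basis of $H$. If
$\Sigma$ is balanced, this is a spanning tree. Otherwise it is a spanning
subgraph in which each component has exactly one cycle, and that cycle is
negative.

\noindent(\textbf{Laplacian}) Each edge carries a nonzero symmetric semidefinite
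or definite weight $A_e=s_e|A_e|\in\R^{d\times d}$, where $d\ge2$. The Laplacian
is
\[
L=(H\otimes I_d)^T\,\mathbf{blkdiag}\{|A_e|\}\,(H\otimes I_d).
\]
Following \cite{source}, the components of the graph of definite edges are
called continents. We count isolated agents as continents.

\subsection{Problem Statement}

The agents have states $x_\tau\in\R^d$ and follow the protocol $\dot x=-Lx$.

\begin{defn}[\textbf{Target}]
A target is a pair $(\sigma,\Psi)$, where $\sigma\in\{\pm1\}^{\V}$ and
$\Psi\subseteq\R^d$ is a subspace of dimension $p\ge1$. The network achieves the
target if $\nul(L)=\{\sigma\otimes\psi:\psi\in\Psi\}$.
\end{defn}

This is the general form of bipartite consensus \cite{su}. Each $x_\tau(t)$ then
tends to $\sigma_\tau\psi$, where $\psi$ is the orthogonal projection of
$\frac1N\sum_\tau\sigma_\tau x_\tau(0)$ onto $\Psi$. Let
\[
\F=\{e=(\tau,\tau')\in\E:\ s_e\ne\sigma_\tau\sigma_{\tau'}\}.
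\]
If the target is achieved, $\F$ is the nontrivial balancing set of
\cite{wang22}, and its weights annihilate $\Psi$ (Lemma~\ref{lem:nec}). The
remaining null directions are the subject of the design.

\begin{defn}[\textbf{Placement}]
Each edge $e$ has $n_e\ge0$ slots, where
\[
\nu_e:=n_e+p\,[e\in\F]\le d-1 .
\]
Let $I$ be the set of all slots and $m=|I|$. A stock is a list $(g_j)_{j\in J}$
of $M\ge m$ nonzero vectors in $\R^d$. A placement is an injection
$\pi:I\to J$. It gives $e$ the subspace $\mathcal N_e$ spanned by the vectors
placed in its slots, together with $\Psi$ if $e\in\F$. The placement is
\emph{successful} if $\dim\mathcal N_e=\nu_e$ for all $e$ and weights with
$\nul(A_e)=\mathcal N_e$ achieve the target.
\end{defn}

An edge with $\nu_e=0$ is definite. Every choice of weights that achieves the
target arises from a successful placement of some stock, obtained by choosing
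bases of the null spaces. The problem is to decide whether a \emph{given} stock
has a successful placement.

\subsection{Network Properties}

Since $L$ is positive semidefinite, its definition gives the known description
\cite{wang22}
\begin{equation}\label{eq:null}
\nul(L)=\{x:\ x_\tau-s_ex_{\tau'}\in\nul(A_e)\ \text{ for all }e=(\tau,\tau')\in\E\}.
\end{equation}
In particular, success depends on the weights only through their null spaces.

\noindent\textbf{Assumption 1}: The graph $(\V,\E\setminus\F)$ is connected, and
$\Psi=\R^d$ if $\F=\emptyset$.

\begin{lem}\label{lem:nec}
If some weights achieve the target, then $\Psi\subseteq\nul(A_e)$ for all
$e\in\F$, and Assumption 1 holds.
\end{lem}
\begin{IEEEproof}
For $x=\sigma\otimes\psi$, the vector $x_\tau-s_ex_{\tau'}$ is zero on the edges
outside $\F$ and is $\pm2\psi$ on the edges of $\F$. By \eqref{eq:null}, this
gives the first claim and shows that $\Psi=\R^d$ when $\F=\emptyset$. Suppose
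that $(\V,\E\setminus\F)$ is disconnected, and take $0\ne\psi\in\Psi$. The state
equal to $\sigma_\tau\psi$ on one component and to zero elsewhere satisfies
\eqref{eq:null}, a contradiction.
\end{IEEEproof}

\section{Main Results}

This section first states a matching theorem in linear algebra. It then derives
the placement condition, its consequences and its complexity.

\subsection{Matching Two Lists of Vectors}

Let $(u_i)_{i\in I}$ and $(v_j)_{j\in J}$ be finite lists in spaces $U$ and $W$,
and let $P\subseteq U$ and $Q\subseteq W$ be subspaces. Write $w_{ij}$ for the
class of $u_i\otimes v_j$ in $(U\otimes W)/(P\otimes Q)$, and put
\[
\rho(S,T)=\dim\spn\{w_{ij}:i\in S,\ j\in T\}.
\]
For subspaces $A\subseteq U$ and $B\subseteq W$ we have
$(A\otimes B)\cap(P\otimes Q)=(A\cap P)\otimes(B\cap Q)$. Hence the image of
$A\otimes B$ in the quotient has dimension
\begin{equation}\label{eq:dim}
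\dim A\,\dim B-\dim(A\cap P)\,\dim(B\cap Q).
\end{equation}
This number is nondecreasing in $A$ and in $B$. It equals $\rho(S,T)$ when $A$
and $B$ are spanned by the sublists $S$ and $T$.

\begin{thm}\label{thm:hall}
There is an injection $\pi:I\to J$ for which the vectors $w_{i\pi(i)}$,
$i\in I$, are linearly independent if and only if
\begin{equation}\label{eq:hall}
|S|\le\rho(S,T)+|J\setminus T|\qquad\text{for all }S\subseteq I,\ T\subseteq J .
\end{equation}
Moreover, $S\sqcup T'\mapsto\rho(S,J\setminus T')$ is a submodular function on
the subsets of $I\sqcup J$.
\end{thm}

Necessity is immediate: at most $\rho(S,T)$ members of $S$ can be matched into
$T$, and at most $|J\setminus T|$ outside it. The other statements are proved in
the Appendix.

\begin{rem}
The theorem is false over the field with three elements. Take $P=0$, and let
both lists represent the four points of the projective line over that field.
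Then \eqref{eq:hall} holds. Every permutation of the four points is induced by
an invertible matrix $G$, so the nonzero bilinear form $\det(Gu,v)$ vanishes on
all four matched pairs. The four tensors therefore lie in a hyperplane of a
four-dimensional space. Thus no argument using only matroid axioms can prove
Theorem~\ref{thm:hall}.
\end{rem}

\subsection{The Placement Condition}

Let Assumption 1 hold. For $S\subseteq\E$ define
\begin{align*}
r_1(S)&=|S|-\bal(\E\setminus S)+\bal(\E),\\
r_0(S)&=|S\setminus\F|-\comp(\E\setminus(S\cup\F))+1 .
\end{align*}

\begin{defn}[\textbf{Demand}]
For integers $0\le q\le k\le d$, the demand of the topology is
\[
\delta(k,q)=\max_{S\subseteq\E}\big\{\,n(S)-(k-q)\,r_1(S)-q\,r_0(S)\,\big\}.
\]
\end{defn}

The demand is nonnegative and does not involve the stock. When $\F=\emptyset$
we have $r_1=r_0$, and the demand depends only on $k$.

\begin{thm}\label{thm:main}
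Under Assumption 1, the stock $(g_j)_{j\in J}$ has a successful placement if and
only if, for every subspace $B\subseteq\R^d$,
\begin{equation}\label{eq:main}
\big|\{j\in J:\ g_j\notin B\}\big|\ \ge\ \delta\big(\dim B,\ \dim(B\cap\Psi)\big).
\end{equation}
It suffices to check the subspaces spanned by stock vectors, including $\{0\}$.
\end{thm}

The proof converts the equilibrium equations into a matching problem. Put
$U=\R^{\E}/\operatorname{im}H$, and let $u_e\in U$ be the class of the unit vector
of $e$. For a slot $i$ of $e$ put $u_i=u_e$. We apply Theorem~\ref{thm:hall} with
\begin{equation}\label{eq:data}
P=\spn\{u_e:e\in\F\},\qquad W=\R^d,\qquad Q=\Psi,\qquad v_j=g_j .
\end{equation}

\begin{lem}\label{lem:red}
Under Assumption 1, the following hold.

\emph{(1)} The space $U_S=\spn\{u_e:e\in S\}$ has dimension $r_1(S)$, and its
image in $U/P$ has dimension $r_0(S)$.

\emph{(2)} A placement $\pi$ is successful if and only if the vectors
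$w_{i\pi(i)}$, $i\in I$, are linearly independent.
\end{lem}
\begin{IEEEproof}
(1) Let $H_X$ consist of the rows of $H$ indexed by $X$. Then
\[
\dim U_S=\dim(\R^S+\operatorname{im}H)-\operatorname{rank}H
=|S|+\operatorname{rank}H_{\E\setminus S}-\operatorname{rank}H=r_1(S).
\]
The image in $U/P$ has dimension $r_1(S\cup\F)-r_1(\F)$. This equals $r_0(S)$,
because $(\V,\E\setminus\F)$ is connected and all its subgraphs are balanced.

(2) Let $\mathcal N=\bigoplus_e\mathcal N_e\subseteq\R^{\E}\otimes\R^d$. By
\eqref{eq:null}, $\nul(L)$ is the preimage of $\mathcal N$ under $H\otimes I_d$.
The kernel of that map has dimension $d\bal(\E)$, and its cokernel is
$U\otimes\R^d$. The image of $\mathcal N$ in the cokernel is
\[
P\otimes\Psi+\spn\{u_i\otimes g_{\pi(i)}:i\in I\}.
\]
Its dimension is $p\,r_1(\F)+\varrho$, where $\varrho$ is the rank of the vectors
$w_{i\pi(i)}$. Therefore
\[
\dim\nul(L)=d\bal(\E)+\dim\mathcal N-p\,r_1(\F)-\varrho .
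\]
Here $r_1(\F)=|\F|-1+\bal(\E)$. If $\F=\emptyset$, then $p=d$. If
$\F\ne\emptyset$, any edge of $\F$ closes a negative cycle with edges outside
$\F$, so $\bal(\E)=0$. In both cases $(d-p)\bal(\E)=0$, and
\[
\dim\nul(L)-p=(\dim\mathcal N-p|\F|)-\varrho .
\]
The left side is nonnegative, since $\sigma\otimes\Psi\subseteq\nul(L)$, and it
vanishes exactly when the target is achieved. Also
$\dim\mathcal N-p|\F|\le m$, with equality exactly when
$\dim\mathcal N_e=\nu_e$ for all $e$. Thus $\pi$ is successful if and only if
$\varrho=m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:red}(2) and Theorem~\ref{thm:hall}, a successful placement
exists if and only if \eqref{eq:hall} holds for the data \eqref{eq:data}. Let
$\dim B=k$ and $\dim(B\cap\Psi)=q$. By \eqref{eq:dim} and
Lemma~\ref{lem:red}(1), the image of $U_S\otimes B$ in the quotient has dimension
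\begin{equation}\label{eq:cap}
k\,r_1(S)-q\,(r_1(S)-r_0(S))=(k-q)\,r_1(S)+q\,r_0(S).
\end{equation}

Suppose that \eqref{eq:hall} holds. Given $S\subseteq\E$ and $B$, let $S'$ be the
set of slots of the edges in $S$, and let $T=\{j:g_j\in B\}$. Then $|S'|=n(S)$,
and $\rho(S',T)$ is at most \eqref{eq:cap}. Applying \eqref{eq:hall} to $(S',T)$
and maximizing over $S$ gives \eqref{eq:main}.

Conversely, suppose that \eqref{eq:main} holds for the subspaces spanned by stock
vectors. Given $S'\subseteq I$ and $T\subseteq J$, let $S$ be the set of edges with
a slot in $S'$, and let $B=\spn\{g_j:j\in T\}$. Then $\rho(S',T)$ equals
\eqref{eq:cap}, and
\[
|S'|-\rho(S',T)\le n(S)-\rho(S',T)\le\delta(k,q)
\le|\{j:g_j\notin B\}|\le|J\setminus T| .
\]
This is \eqref{eq:hall}.
\end{IEEEproof}

\begin{rem}
For a positive cycle of $\ell$ edges of nullity one,
$\delta(k,k)=\max\{0,\ell-k\}$, and \eqref{eq:main} says that the stock contains
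$\ell$ independent vectors. This is the independence requirement that
\cite{source} imposes along a semidefinite path. Theorem~\ref{thm:main} gives the
exact requirement on the stock when paths overlap in any way.
\end{rem}

\subsection{Consequences for Network Design}

We use the matroid covering and packing theorems \cite[Ch.~42]{schrijver} in the
following forms. Matroids on a set $E$ with rank functions $r^1,\dots,r^d$ have
bases, one from each, that cover every $e$ at least $n_e$ times if and only if
$n(S)\le\sum_ir^i(S)$ for all $S$. A matroid with rank function $r$ has $k$
disjoint bases if and only if $|E\setminus S|\ge k(r(E)-r(S))$ for all $S$.

Call a stock \emph{in general position} if any $d$ or fewer of its vectors are
independent, and any $d-p$ or fewer are independent modulo $\Psi$.

\begin{cor}\label{cor:gp}
Under Assumption 1, the following are equivalent.

\emph{(1)} Some weights with nullities $\nu_e$ achieve the target.

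\emph{(2)} $\delta(d,p)=0$.

\emph{(3)} There are $p$ spanning trees of $(\V,\E\setminus\F)$ and $d-p$ frames
of $\Sigma$ that together use each edge $e$ at most $d-\nu_e$ times.

\emph{(4)} Every stock of at least $m$ vectors in general position has a
successful placement.
\end{cor}
\begin{IEEEproof}
Statement (4) implies (1). Statement (1) implies (2) by \eqref{eq:main} with
$B=\R^d$, applied to a stock formed from bases of the null spaces (modulo $\Psi$
on $\F$).

The function $r_1$ is the rank function of the matroid whose bases are the
complements of the frames. Likewise, the bases for $r_0$ are the complements in
$\E\setminus\F$ of the spanning trees of $(\V,\E\setminus\F)$. The covering
theorem, applied to $d-p$ copies of $r_1$ and $p$ copies of $r_0$, shows after
taking complements that (2) and (3) are equivalent.

Assume (2), and let $B$ be spanned by vectors of a stock in general position. For
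$B=\R^d$, \eqref{eq:main} is (2). Otherwise $B$ contains exactly $k=\dim B$ stock
vectors, and $q=\dim(B\cap\Psi)$ satisfies $q=0$ or $k-q=d-p$. We need
\[
n(S)\le(k-q)r_1(S)+q\,r_0(S)+M-k\qquad\text{for all }S\subseteq\E.
\]
Note that $r_1\ge r_0$. If $r_0(S)\ge1$, or if $q=0$ and $r_1(S)\ge1$, the right
side is at least $M\ge n(S)$. In the remaining cases the first two terms add up
to $(d-p)r_1(S)+p\,r_0(S)$, which is at least $n(S)$ by (2). Hence (4) holds.
\end{IEEEproof}

The equivalence of (1) and (3) is of the classical generic type; for balanced
graphs it is the theorem of Tay and Whiteley \cite{tay,whiteley} in the present
language. Statement (4) is the part that needs Theorem~\ref{thm:main}.

The next corollary concerns whole matrices, such as the bearing projections
$I_d-gg^T/\|g\|^2$. For $d=2$ it covers all singular nonzero weights.

\begin{cor}\label{cor:whole}
Fix $\sigma$ and a set $\E_1\subseteq\E$, and let the edges outside $\E_1$ have
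definite weights. Let $|\E_1|$ positive semidefinite matrices of nullity one be
given. They can be assigned bijectively as the matrices $|A_e|$, $e\in\E_1$, so
that $(\sigma,\Psi)$ is achieved for some $\Psi$, if and only if
$(\V,\E\setminus\F)$ is connected and one of the following holds, with
$n_e=[e\in\E_1\setminus\F]$.

\emph{(1)} $\F=\emptyset$, and the null directions of the matrices satisfy
\eqref{eq:main} with $\Psi=\R^d$.

\emph{(2)} $\emptyset\ne\F\subseteq\E_1$, some $|\F|$ of the matrices share a null
line $\Psi$, and the null directions of the other matrices satisfy
\eqref{eq:main} with this $\Psi$.
\end{cor}
\begin{IEEEproof}
By Lemma~\ref{lem:nec}, every edge of $\F$ must receive a matrix whose null line
equals $\Psi$. Assigning the other matrices is a placement, so
Theorem~\ref{thm:main} applies.
\end{IEEEproof}

One may also prescribe the directions that the links sense. For balanced graphs
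the conditions on the topology and on the stock then decouple completely.

\begin{cor}\label{cor:rank1}
Let $\F=\emptyset$. Let some edges have fixed definite weights, forming $\lambda$
continents, and let each other edge $e$ have $t_e\ge1$ channels. Distinct members
of a list of at least $\sum_et_e$ nonzero vectors are assigned to the channels,
and $|A_e|$ is the sum of $vv^T$ over the vectors $v$ assigned to $e$. Form a
multigraph by contracting the continents and taking $t_e$ copies of each other
edge $e$. Some assignment achieves $(\sigma,\R^d)$ if and only if this multigraph
has $d$ edge-disjoint spanning trees and the list contains $\lambda-1$ disjoint
bases of $\R^d$.
\end{cor}
\begin{IEEEproof}
Replace $x_\tau$ by $\sigma_\tau x_\tau$, so that all signs are positive and all
equilibria are constant on continents. Let $u_i$ be the incidence vector of
channel $i$ in the multigraph. These vectors span a space $U$ of dimension
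$\lambda-1$. By \eqref{eq:null}, the target is achieved exactly when the tensors
$u_i\otimes v_{\pi(i)}$ span $U\otimes\R^d$.

Suppose they do. Projecting to $(U/A)\otimes\R^d$ shows that at least
$d\dim(U/A)$ of the $u_i$ lie outside any subspace $A$. Similarly, at least
$(\lambda-1)\dim(\R^d/B)$ of the $v_j$ lie outside any subspace $B$. The packing
theorem gives both conditions.

Conversely, let $I$ consist of the channels in the $d$ trees and $J$ of the
vectors in the $\lambda-1$ bases, and take $P=0$. If $S\subseteq I$ and
$T\subseteq J$ have ranks $a$ and $b$, then
\[
|S|+|T|\le da+(\lambda-1)b=ab+|J|-(\lambda-1-a)(d-b)\le ab+|J| .
\]
So \eqref{eq:hall} holds, and Theorem~\ref{thm:hall} gives a basis of
$U\otimes\R^d$. Fill the other channels arbitrarily.
\end{IEEEproof}

\subsection{Deciding and Finding a Placement}

\begin{thm}\label{thm:alg}
Let the stock and a basis of $\Psi$ be rational, and let Assumption 1 hold.

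\emph{(1)} The existence of a successful placement can be decided in
deterministic polynomial time, with $d$ part of the input.

\emph{(2)} For each fixed $d$, a successful placement can be found, when one
exists, in expected polynomial time.
\end{thm}
\begin{IEEEproof}
(1) The function $\rho(S,J\setminus T')+|T'|-|S|$ is submodular by
Theorem~\ref{thm:hall}, and it is evaluated by computing ranks. Its minimum can
therefore be computed in polynomial time \cite[Ch.~45]{schrijver}. Condition
\eqref{eq:hall} says that this minimum is nonnegative.

(2) We use the idea behind Barvinok's algorithm for permanents of bounded rank
\cite{barvinok}. Number the slots $1,\dots,m$. Choose a random linear map
$\Lambda$ from $(U\otimes\R^d)/(P\otimes\Psi)$ to $\R^m$, and put
\[
\Theta(y_1,\dots,y_m)=\det\big(\Lambda(u_1\otimes y_1),\dots,\Lambda(u_m\otimes y_m)\big).
\]
Write $\Theta_\pi=\Theta(g_{\pi(1)},\dots,g_{\pi(m)})$. If $\Theta_\pi\ne0$, then
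$\pi$ is successful. For a fixed successful $\pi$, $\Theta_\pi$ is a nonzero
polynomial of degree $m$ in the entries of $\Lambda$.

Consider the multilinear form
\[
R(y_1,\dots,y_m)=\sum_{\pi}\Theta_\pi\prod_{i=1}^m g_{\pi(i)}^Ty_i ,
\]
where the sum is over all placements. Applying $\Theta$ to the coefficient tensor
of $R$ gives $\sum_\pi\Theta_\pi^2$. Hence $R\not\equiv0$ if and only if some
$\Theta_\pi\ne0$.

To evaluate $R$ at a point, expand
$\Theta(Gy_1,\dots,Gy_m)=\sum_\mu\theta_\mu G^\mu$ as a polynomial in the entries
$G_{kl}$, $k\le l$, of a symmetric matrix $G$. Interpolation does this with
$(m+1)^{d(d+1)/2}$ determinants. On substituting $G=\sum_jz_jg_jg_j^T$, the value
of $R$ is the sum of the coefficients of the squarefree monomials in $z$. Thus
$R=\sum_\mu\theta_\mu\,\mu!\,\kappa_\mu$, where $\mu!=\prod_{k\le l}\mu_{kl}!$ and
$\kappa_\mu$ is the coefficient of $\zeta^\mu$ in
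\[
\prod_{j\in J}\Big(1+\sum_{k\le l}\zeta_{kl}\,(g_j)_k(g_j)_l\Big).
\]
For fixed $d$ all of this takes polynomial time. Evaluation at a random point
therefore tests whether some $\Theta_\pi\ne0$, with one-sided error.

The same test applies after some slots have been filled and their vectors removed
from the stock. Fill the slots in order, each time choosing a vector that passes
the test. This takes at most $mM$ tests. Draw all random entries from
$\{1,\dots,2m(mM+1)\}$. By the Schwartz--Zippel lemma \cite{schwartz}, the choice
of $\Lambda$ and each test fail with probability at most $1/(2(mM+1))$. So the
procedure finds a successful placement with probability at least $1/2$, and it is
repeated until it does.
\end{IEEEproof}

The condition of Corollary~\ref{cor:whole} is thus decidable in polynomial time,
since at most $|\E_1|$ lines $\Psi$ need to be tried. This is no longer to be
expected if null spaces of dimension two must be kept whole.

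\begin{prop}\label{prop:np}
Given a graph with positive signs and $|\E|$ diagonal $0$--$1$ matrices of nullity
two, with $d$ part of the input, it is NP-complete to decide whether some
bijective assignment of the matrices to the edges achieves $(\mathbf 1,\R^d)$.
\end{prop}
\begin{IEEEproof}
An assignment is checked by computing a rank. We reduce from the
$3$-edge-colorability of a cubic graph $K$ on $d\ge6$ vertices, which is
NP-complete \cite{holyer}. For each edge of $K$, take the diagonal matrix with
zeros at its two ends and ones elsewhere. Let $\Sigma$ consist of three cycles of
length $d/2$ that share one agent and are otherwise disjoint. The state
differences along the edges are constrained only by \eqref{eq:null} and by summing
to zero around each cycle. So consensus is achieved exactly when the null spaces
on each cycle form a direct sum, that is, when each cycle receives a perfect
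matching of $K$. Such an assignment exists if and only if $K$ is
$3$-edge-colorable.
\end{IEEEproof}

\section{Examples}

The following examples can be checked by hand. Neither network has a definite
edge, and in both the semidefinite paths overlap.

\begin{example}
Let $\Sigma$ be the complete graph on four agents with all signs negative. Let
$d=3$, $\sigma=(1,1,-1,-1)$ and $\Psi=\spn\{(0,0,1)\}$. Then $\F=\{12,34\}$ and
Assumption 1 holds. Give one slot to each of $13,24,14,23$, so that all six weights
have nullity one.

\noindent\underline{Demand.} Every nonempty set $S$ of these four edges has
$r_0(S)=1$. It has $r_1(S)=1$ if it lies within $\{13,24\}$ or $\{14,23\}$, and
$r_1(S)=2$ otherwise. Hence
\[
\delta(k,q)=\max\{0,\ 2-k,\ 4-2k+q\}.
\]
By Theorem~\ref{thm:main}, four vectors can be placed if and only if no direction
occurs more than twice, the direction of $\Psi$ occurs at most once, and no plane
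through $\Psi$ contains all four.

\noindent\underline{Placement.} The stock $g_1=(1,0,0)$, $g_2=(1,0,1)$,
$g_3=(0,1,0)$, $g_4=(0,1,1)$ meets these conditions. Placing $g_1,g_2,g_3,g_4$ on
$13,24,14,23$, in this order, fails, because
\[
x_1=(-1,-1,-1),\quad x_2=(1,1,1),\quad x_3=(-1,1,1),\quad x_4=(1,-1,1)
\]
is an equilibrium. Exchanging $g_2$ and $g_3$ succeeds. Indeed, at an equilibrium
the sum of the four states lies in $\Psi$, in $\spn\{g_1,g_3\}$ and in
$\spn\{g_2,g_4\}$. It is therefore zero, and $x_\tau+x_{\tau'}$ vanishes on all four
edges. Thus $x_1=x_2=-x_3=-x_4\in\Psi$. In both placements $\F$ is the only
nontrivial balancing set, so that necessary condition does not tell them apart.
\end{example}

\begin{example}
Let $d=2$, let all signs be positive, and let $|\E|$ weights of rank one be given.
Then $\delta(1,1)=N-1$. By Corollaries~\ref{cor:gp} and \ref{cor:whole}, the weights
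can be arranged to give consensus if and only if the graph has two edge-disjoint
spanning trees and no null direction is shared by more than $|\E|-N+1$ weights.

On the complete graph with four agents, any six pairwise distinct directions can
therefore be placed. The arrangement still matters. Put the directions
\[
(1,0),\ (0,1),\ (1,-1),\ (2,3),\ (1,3),\ (1,1)
\]
on $12,13,23,14,24,34$. The states $(0,0),(1,0),(0,1),(2,3)$ then form an
equilibrium. Now exchange the directions on $14$ and $24$. After a translation, the
triangle $123$ forces $x_1=0$, $x_2=(t,0)$ and $x_3=(0,t)$. The edges $14$ and $24$
force $x_4=(-t,-3t)$, and the edge $34$ forces $t=0$. So consensus is achieved.
\end{example}

\section{Concluding Remarks}

This paper gives an exact condition for a stock of null directions to be placed on
a signed graph so that a prescribed bipartite consensus is achieved. The graph
enters only through the integers $\delta(k,q)$, and the stock only through the
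number of its vectors outside each subspace. The condition concerns the existence
of a placement; a particular placement is checked by Lemma~\ref{lem:red}. Two
questions are left open: whether a placement can be constructed in time polynomial
also in $d$, and what replaces Corollary~\ref{cor:rank1} on unbalanced graphs when
$d\ge3$.

\appendix[Proof of Theorem~\ref{thm:hall}]

Let $\mathbb H$ be the open upper half-plane. A polynomial is stable if it has no
zero with all variables in $\mathbb H$. We use the following published result.

\noindent\textbf{Support theorem} (\cite{branden}; in this form
\cite[Prop.~2.2, Thm.~2.25]{bh} with \cite[Thm.~4.15]{murota}). \emph{The set of
exponent vectors of a nonzero homogeneous stable polynomial with nonnegative
coefficients, in variables indexed by $K$, is M-convex. That is, it equals}
\[
\{z\in\mathbb Z^K:\ z(X)\le f(X)\text{ for all }X\subseteq K,\ z(K)=f(K)\}
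\]
\emph{for an integer-valued submodular function $f$ with $f(\emptyset)=0$.}

Integer translates of M-convex sets are M-convex. We need one standard
consequence.

\noindent\textbf{Rounding property.} \emph{If the convex hull of an M-convex set
contains a point $z\ge z^0$, where $z^0$ is integral, then so does the set itself.}

Indeed, $z^0$ satisfies all the inequalities $z(X)\le f(X)$. Raise its coordinates
one at a time as far as these inequalities allow. The increments are integers. At
the end every coordinate lies in a set whose inequality is tight. By submodularity
such sets are closed under union, so $z(K)=f(K)$.

\medskip
\noindent\underline{Step 1: A stable determinant.}
Let real vectors $a_i$ span $\R^r$ and real vectors $b_j$ span $\R^{r'}$. Put
$X=\sum_ix_ia_ia_i^T$ and $Y=\sum_jy_jb_jb_j^T$. Then
\begin{equation}\label{eq:stable}
\det(I_{rr'}+X\otimes Y)\ne0\qquad\text{if all }x_i\in\mathbb H\text{ and all }y_j\in-\mathbb H .
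\end{equation}
To see this, let $X\zeta=\mu\zeta$ with $\zeta\neq0$. Then
$\mu\|\zeta\|^2=\sum_ix_i|a_i^T\zeta|^2\in\mathbb H$. So the eigenvalues of $X$ have
arguments in $(0,\pi)$, and likewise those of $Y$ have arguments in $(-\pi,0)$. The
eigenvalues of $X\otimes Y$ are their products, and none of these equals $-1$.

\medskip
\noindent\underline{Step 2: Weighted independent sets.}
We may assume that the $u_i$ span $U$ and the $v_j$ span $W$, after intersecting $P$
and $Q$ with these spans. Call $\Gamma\subseteq I\times J$ independent if the list
$(w_{ij})_{(i,j)\in\Gamma}$ is independent. Let $h(\Gamma)$ be the rank of the images
of this list in $(U/P)\otimes W$. Define $z(\Gamma)\in\mathbb Z^{I\sqcup J}$ by
\[
z_i(\Gamma)=|\{j:(i,j)\in\Gamma\}|,\qquad z_j(\Gamma)=-|\{i:(i,j)\in\Gamma\}| .
\]
For nonnegative $\xi\in\R^I$ and $\eta\in\R^J$, and for $\kappa\in\{0,1\}$, put
\[
\val(\Gamma)=\kappa\,h(\Gamma)+\sum_{(i,j)\in\Gamma}(\xi_i-\eta_j)
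=\kappa\,h(\Gamma)+\langle(\xi,\eta),z(\Gamma)\rangle .
\]
Let $\mathcal M$ be the family of independent sets of maximum value. Steps 3 and 4
prove the following two claims.

\noindent\textbf{Claim A.} \emph{If $\kappa=0$, the maximum value is
$\int_0^\infty\rho(S_\theta,T_\theta)\,d\theta$, where $S_\theta=\{i:\xi_i>\theta\}$
and $T_\theta=\{j:\eta_j\le\theta\}$.}

\noindent\textbf{Claim B.} \emph{If $\kappa=1$, the set
$\{z(\Gamma):\Gamma\in\mathcal M\}$ is M-convex.}

\medskip
\noindent\underline{Step 3: The generating polynomial of $\mathcal M$.}
Choose a basis $(e_k)$ of $U$, with levels $a_k\in\{\xi_i:i\in I\}$, such that $P$ is
spanned by basis vectors and
\[
\spn\{u_i:\xi_i\ge\theta\}=\spn\{e_k:a_k\ge\theta\}\qquad\text{for all }\theta .
\]
To construct it, go up the chain of subspaces on the left. At each step, first extend
the basis within the intersection with $P$, and then extend it to the whole subspace.
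In the same way choose a basis $(f_l)$ of $W$, with levels $b_l\in\{\eta_j:j\in J\}$,
such that $Q$ is spanned by basis vectors and
\[
\spn\{v_j:\eta_j\le\theta\}=\spn\{f_l:b_l\le\theta\}\qquad\text{for all }\theta .
\]
Let $u_{ik}$ and $v_{jl}$ be the coordinates of $u_i$ and $v_j$. They vanish for
$a_k<\xi_i$ and for $b_l>\eta_j$, respectively. Hence the coordinate vectors
\[
u_i(t)=\big(t^{(\xi_i-a_k)/2}u_{ik}\big)_k,\qquad
v_j(t)=\big(t^{(b_l-\eta_j)/2}v_{jl}\big)_l
\]
have limits $\tilde u_i$ and $\tilde v_j$ as $t\to\infty$. The vector $\tilde u_i$ is
supported on the coordinates of level $\xi_i$. The $\tilde u_i$ with $\xi_i=a$ span
the coordinate space of level $a$. The same holds for the $\tilde v_j$. Put
\[
X_t=\sum_ix_iu_i(t)u_i(t)^T,\qquad Y_t=\sum_jy_jv_j(t)v_j(t)^T .
\]
Their limits $\tilde X$ and $\tilde Y$ are block diagonal with respect to the levels,
and are positive definite when all $x_i=y_j=1$.

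Let $\mathcal C$ be the set of pairs $(k,l)$ with $e_k\notin P$ or $f_l\notin Q$. These
pairs index a basis of $(U\otimes W)/(P\otimes Q)$. Give them the weights
\[
\omega_{kl}=a_k-b_l+\kappa\,[e_k\notin P],
\]
and write $\omega(D)$ for the total weight of $D\subseteq\mathcal C$. For
$|D|=|\Gamma|$, let $\Delta(D,\Gamma)$ be the determinant of the matrix
$(u_{ik}v_{jl})$ with rows $(k,l)\in D$ and columns $(i,j)\in\Gamma$. Write
$(xy)^\Gamma=\prod_{(i,j)\in\Gamma}x_iy_j$, and let $\det_D$ denote the principal minor
on $D$, with $\det_\emptyset=1$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:cb}
\sum_{D\subseteq\mathcal C}t^{\omega(D)}\det\nolimits_D(X_t\otimes Y_t)
=\sum_{\Gamma\subseteq I\times J}c_\Gamma(t)\,
t^{\sum_{(i,j)\in\Gamma}(\xi_i-\eta_j)}\,(xy)^\Gamma ,
\end{equation}
where
\[
c_\Gamma(t)=\sum_{D\subseteq\mathcal C,\ |D|=|\Gamma|}\Delta(D,\Gamma)^2\,
t^{\kappa\,|\{(k,l)\in D:\ e_k\notin P\}|}.
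\]
If $\Gamma$ is dependent, then $c_\Gamma=0$. If $\Gamma$ is independent, then $c_\Gamma$
has degree $\kappa h(\Gamma)$ and a positive leading coefficient $\gamma_\Gamma$. This is
because the rows with $e_k\notin P$ have rank $h(\Gamma)$, and a basis of these rows
extends to a basis of all rows.

The largest weight of a set $D$ is
$\omega^*=\sum_{(k,l)\in\mathcal C}\max\{\omega_{kl},0\}$. It is attained exactly by the
sets that contain every pair of positive weight and no pair of negative weight. After
division by $t^{\omega^*}$, the left side of \eqref{eq:cb} tends to
\[
\Phi(x,y)=\sum_{D:\ \omega(D)=\omega^*}\det\nolimits_D(\tilde X\otimes\tilde Y),
\]
and $\Phi(\mathbf 1,\mathbf 1)>0$. Comparing with the right side, we obtain
\begin{equation}\label{eq:lead}
\max_{\Gamma\text{ independent}}\val(\Gamma)=\omega^*,\qquad
\Phi(x,y)=\sum_{\Gamma\in\mathcal M}\gamma_\Gamma\,(xy)^\Gamma .
\end{equation}
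For $\kappa=0$ this proves Claim A, because
\[
\omega^*=\int_0^\infty\big|\{(k,l)\in\mathcal C:\ b_l\le\theta<a_k\}\big|\,d\theta
=\int_0^\infty\rho(S_\theta,T_\theta)\,d\theta .
\]

\medskip
\noindent\underline{Step 4: Stability of $\Phi$.}
Let $\kappa=1$. The matrix $\tilde X\otimes\tilde Y$ is block diagonal, with one block
$\tilde X_a\otimes\tilde Y_b$ for each pair of levels $(a,b)$. Therefore
$\Phi=\prod_{a,b}\Phi_{ab}$. Here $\Phi_{ab}$ is the sum of the principal minors of that
block over the sets that contain all its pairs of positive weight and none of its pairs
of negative weight or outside $\mathcal C$.

Fix a block and put $\varepsilon=a-b$. Its pairs in $\mathcal C$ have weight
$\varepsilon+1$ if $e_k\notin P$, and $\varepsilon$ if $e_k\in P$. Define numbers
$\alpha_k$ and $\beta_l$ as follows. If $\varepsilon<0$, put
$\alpha_k=\varepsilon+[e_k\notin P]$ and $\beta_l=0$. If $\varepsilon\ge0$, put
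\[
\alpha_k=\begin{cases}\varepsilon,&e_k\in P,\\ 2\varepsilon+2,&e_k\notin P,\end{cases}
\qquad
\beta_l=\begin{cases}-\varepsilon-1,&f_l\in Q,\\ 0,&f_l\notin Q.\end{cases}
\]
In both cases $\alpha_k+\beta_l$ is negative for $(k,l)\notin\mathcal C$. For
$(k,l)\in\mathcal C$ it is positive, zero or negative according as $\omega_{kl}$ is.

Let $Z_\alpha=\mathbf{diag}\{t^{\alpha_k/2}\}$ and $Z_\beta=\mathbf{diag}\{t^{\beta_l/2}\}$.
Expanding in principal minors over all subsets $D$ of the block gives
\[
\det\big(\mathrm{Id}+(Z_\alpha\tilde X_aZ_\alpha)\otimes(Z_\beta\tilde Y_bZ_\beta)\big)
=\sum_Dt^{\sum_{(k,l)\in D}(\alpha_k+\beta_l)}\det\nolimits_D(\tilde X_a\otimes\tilde Y_b).
\]
The coefficient of the highest power of $t$ on the right is $\Phi_{ab}$. By
\eqref{eq:stable}, for every $t>0$ the left side has no zero in
$\mathbb H^I\times(-\mathbb H)^J$. Divide by that highest power and let $t\to\infty$. By
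Hurwitz's theorem, $\Phi_{ab}$ either has no zero in this domain or vanishes identically.
The second case is excluded by $\Phi(\mathbf 1,\mathbf 1)>0$.

Hence $\Phi$ has no zero in $\mathbb H^I\times(-\mathbb H)^J$, and the polynomial
\[
\Phi\big(x,(y_j^{-1})_{j\in J}\big)\prod_{j\in J}y_j^{|I|}
\]
is stable. By \eqref{eq:lead} it has nonnegative coefficients and is homogeneous of degree
$|I||J|$. Its exponent vectors are the vectors $z(\Gamma)$, $\Gamma\in\mathcal M$,
translated by $|I|$ in the coordinates of $J$. The support theorem gives Claim B.

\medskip
\noindent\underline{Step 5: Sufficiency of \eqref{eq:hall}.}
Let $z^0$ equal $1$ on $I$ and $-1$ on $J$. Consider the following linear program over
probability distributions $(\lambda_\Gamma)$ on the independent sets:
\[
\text{maximize }\sum_\Gamma\lambda_\Gamma h(\Gamma)\qquad
\text{subject to }\sum_\Gamma\lambda_\Gamma z(\Gamma)\ge z^0 .
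\]
It is feasible. Otherwise, by separation, some $(\xi,\eta)\ge0$ would satisfy
$\langle(\xi,\eta),z(\Gamma)\rangle<\langle(\xi,\eta),z^0\rangle$ for every independent
$\Gamma$. But Claim A and \eqref{eq:hall} give
\[
\max_\Gamma\langle(\xi,\eta),z(\Gamma)\rangle
\ge\int_0^\infty\big(|S_\theta|-|J\setminus T_\theta|\big)\,d\theta
=\sum_i\xi_i-\sum_j\eta_j=\langle(\xi,\eta),z^0\rangle .
\]

Take an optimal distribution. By linear programming duality, there are multipliers
$(\xi,\eta)\ge0$ such that every $\Gamma$ in its support maximizes
$h(\Gamma)+\langle(\xi,\eta),z(\Gamma)\rangle$ among independent sets. In other words, the
support lies in the family $\mathcal M$ for these multipliers and $\kappa=1$. So the convex
hull of $\{z(\Gamma):\Gamma\in\mathcal M\}$ contains a point $z\ge z^0$. By Claim B and the
rounding property, some independent $\Gamma$ has $z(\Gamma)\ge z^0$. Every $i\in I$ occurs
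in at least one pair of $\Gamma$, and every $j\in J$ in at most one. Choosing one pair
$(i,\pi(i))\in\Gamma$ for each $i$ gives the required injection.

\medskip
\noindent\underline{Step 6: Submodularity.}
For $K=S\sqcup T'\subseteq I\sqcup J$, put $\varphi(K)=\rho(S,J\setminus T')$ and let
$\mathbf 1_K$ be the indicator vector of $K$. Claim A gives
$\varphi(K)=\max_\Gamma\langle\mathbf 1_K,z(\Gamma)\rangle$. Applied to
$(\xi,\eta)=\mathbf 1_K+\mathbf 1_{K'}$, it also gives
\[
\varphi(K\cup K')+\varphi(K\cap K')
=\max_\Gamma\langle\mathbf 1_K+\mathbf 1_{K'},z(\Gamma)\rangle
\le\varphi(K)+\varphi(K').
\]
This completes the proof of Theorem~\ref{thm:hall}.\hfill$\blacksquare$

\end{document}
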